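# Reading optimal prediction off the power spectrum: a prominence rule for Gaussian signals with bounded spectral slope

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian information bottleneck builds an optimal predictor out of independent components. Its transitions and its information curve are fixed by the amounts of predictive information $I_1\ge I_2\ge\dots$ that these components can hold. For a signal with many time scales, these numbers solve an infinite-dimensional eigenvalue problem. We estimate all of them directly from the power spectrum $S$, for every forecast interval $\tau>0$ and every scalar stationary Gaussian signal whose spectrum changes by at most a fixed factor per octave. Up to constants that depend only on that factor, $e^{-2I_k}$ is the $k$th escape rate of a family of random walks with weights $\omega^{2n+1}S(\omega)$, $n$ an integer. If the spectrum also levels off below a frequency $1/T\ll1/\tau$, then $I_k$ is the $k$th largest topographic prominence on the curves $\frac12\log[\omega^{2n+1}S(\omega)]$, with an error of order $\log\log(T/\tau)$. One explicit filter per peak attains these values to the same accuracy. When the log–log slope of the spectrum is bounded and has a limiting profile as $T/\tau\to\infty$, we obtain the limiting information curve exactly. The escape-rate estimate extends to finitely many sharp, roughly symmetric resonances separated by at least $2/\tau$.

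## I. Introduction

A system that has to anticipate its environment must decide which features of the past signal to keep. The information bottleneck method [2] makes this decision precise. It asks for a representation of the past that is maximally informative about the future, at a given amount of encoded information [4–7]. For Gaussian signals the optimal representation consists of noisy linear components, which are switched on one at a time as the encoding capacity grows [3].

Galstyan, Tjalma and ten Wolde recently showed that a simple filling rule governs these transitions [1]. Component $k$ acts as a box that can hold an amount $I_k$ of relevant information. A new box is opened when the room left in each open box equals the size of the new one. They computed the two box sizes for a noisy harmonic oscillator and found that, at short forecast intervals, their ratio tends to $3:1$ whatever the damping.

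The filling rule leaves open what sets the box sizes. Natural signals often have many time scales or power-law spectra, and no low-dimensional state. How many components does such a signal call for, what should they measure, and when should each be introduced?

Existing theory gives partial answers. Particular finite-order models can be solved by linear algebra [1, 5, 6]. In general, the $I_k$ are determined by the canonical correlations between past and future, which are singular values of a Hankel operator [11, 12]. The Helson–Szegő and Hunt–Muckenhoupt–Wheeden theorems decide whether the largest correlation between adjacent past and future is below one [8, 9]. Other classical results decide whether the correlations are square summable or belong to other summability classes [10, 11]. Widom's theorem and its extensions give the asymptotic density of correlations that stay away from one [13–15]. The large boxes, however, correspond to correlations extremely close to one. To our knowledge, no general estimate of their individual sizes has been available.

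Here we give such an estimate for all scalar Gaussian signals whose spectrum changes by a bounded factor per octave. The main step is to show that prediction is equivalent, up to constant factors, to an escape problem along the axis of log-frequency. Slow escape rates are known to be governed by the depths of potential wells [16], that is, by persistent homology [17, 18]. In our setting this turns the box sizes into prominences of peaks on a log–log plot.

Section II formulates the problem, and Sec. III presents the equivalence. Section IV gives the prominence rule and the associated filters. Section V treats the limit of many time scales and comments on resonances. Examples follow in Sec. VI and a discussion in Sec. VII. The proofs are in the appendices.

## II. Problem formulation

Let $x(t)$ be a real, centered, stationary Gaussian signal with covariance $\int e^{i\omega t}S(\omega)\,d\omega$, where $S$ is even and integrable. We place the time origin in the middle of the forecast interval $\tau>0$. The signal variable ${\bf s}$ is the trajectory at $t\le-\tau/2$, and the relevance variable ${\bf y}$ is the trajectory at $t\ge\tau/2$. Logarithms are natural.

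A linear feature $X=\int p(t)x(t)\,dt$ has transfer function $\hat p(\omega)=\int p(t)e^{i\omega t}dt$ and variance

$$\|\hat p\|_S^2=\int|\hat p(\omega)|^2S(\omega)\,d\omega. \tag{1}$$

The semi-axes of the standardized ellipsoid of $P({\bf s}|{\bf y})$ are given by

$$\lambda_k^2=\inf_{\dim V=k}\ \max_{0\ne X\in V}\frac{{\rm Var}(X|{\bf y})}{{\rm Var}(X)}, \tag{2}$$

where $V$ runs over spaces of linear features of the past. We write

$$I_k=-\log\lambda_k,\qquad \rho_k^2=1-\lambda_k^2 .$$

When $\rho_k\to0$, the $\rho_k$ are the canonical correlations. If also $\rho_1<1$, the optimal encoder for the functional $I({\bf z};{\bf y})-\gamma I({\bf z};{\bf s})$, with $0<\gamma<1$, uses the $m(\gamma)$ components that have $\rho_k^2>\gamma$. It achieves [1, 3]

$$I({\bf z};{\bf y})=\frac12\sum_{k\le m(\gamma)}\log\frac{1-\gamma}{1-\rho_k^2},\qquad I({\bf z};{\bf s})=\frac12\sum_{k\le m(\gamma)}\log\frac{(1-\gamma)\rho_k^2}{\gamma(1-\rho_k^2)}. \tag{3}$$

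Appendix C3 justifies these formulas for whole trajectories. Our task is to find the $I_k$.

The standing assumption is the *octave condition*

$$0<S(\omega)\le D\,S(\omega')\quad\text{whenever}\quad \tfrac12\le\omega/\omega'\le2 . \tag{4}$$

It allows any number of time scales and any pattern of crossovers between power laws with bounded exponents. Let $N$ be the least positive integer with $2^{2N-1}\ge D$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $D$.

We sample the spectrum once per octave, starting from the forecast frequency, and compensate it by odd powers of frequency:

$$\omega_j=2^{-j}/\tau,\qquad W_n(j)=\omega_j^{2n+1}S(\omega_j),\qquad -N\le n<N. \tag{5}$$

Up to a constant factor, $W_n(j)$ is the variance that octave $j$ contributes to the $n$th derivative of the signal. Negative orders correspond to repeated integrals.

## III. Prediction as an escape problem

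For each order $n$, consider a random walk on the octaves $j=0,1,2,\dots$. It steps from $j$ to $j+1$ at rate $1$, steps back at rate $W_n(j)/W_n(j+1)$, and is absorbed at $j=0$. The walk is reversible with weights $W_n$, so the peaks of $W_n$ act as traps.

Pool the decay rates of the $2N$ walks into one list $\mu_1\le\mu_2\le\dots$. Explicitly, for arrays $\psi=(\psi_n(j))$ with $\psi_n(0)=0$, put $\Delta\psi_n(j)=\psi_n(j+1)-\psi_n(j)$ and

$$\|\psi\|^2=\sum_{n}\sum_{j\ge0}W_n(j)|\psi_n(j)|^2,\qquad \mathcal E(\psi)=\sum_{n}\sum_{j\ge0}W_n(j)|\Delta\psi_n(j)|^2 .$$

Then, with $V$ running over spaces of arrays of finite norm,

$$\mu_k=\inf_{\dim V=k}\ \max_{0\neq\psi\in V}\frac{\mathcal E(\psi)}{\|\psi\|^2}. \tag{6}$$

**Theorem 1.** *Under the octave condition (4), for every $\tau>0$ and every $k\ge1$,*

$$C^{-1}\mu_k\le\lambda_k^2\le C\mu_k . \tag{7}$$

*The constant depends only on $D$.*

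Every box size is therefore half the logarithm of an escape time, up to a fixed number of nats. The error does not grow with $k$ or with the number of time scales.

The reason for the equivalence is as follows. A past feature is well predicted by a future feature when their transfer functions nearly agree where the signal has power. One of these functions is analytic below the real frequency axis and the other above it. Together they form a nearly analytic function on each ring $|\omega|\approx\omega_j$, with a Laurent expansion $\sum_n\psi_n(j)(i\omega)^n$. The variance of the feature is comparable to $\|\psi\|^2$. Changing the coefficients from one octave to the next breaks analyticity, and costs a prediction error measured by $\mathcal E(\psi)$. The gap between past and future forces the coefficients to vanish at frequency $1/\tau$. Appendix A turns this into a proof.

## IV. The prominence rule

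The *landscape* of order $n$ is the function

$$G_n(j)=\tfrac12\log W_n(j),\qquad j\ge0,$$

interpolated linearly between integer sites. A *hill of height at least $h$* is an interval $[a,b]$ containing a point where $G_n$ exceeds both $G_n(a)$ and $G_n(b)$ by at least $h$. Two hills are disjoint if they belong to different landscapes or their interiors do not meet. Define

$$P_k=\sup\{h>0:\ \text{there are $k$ disjoint hills of height at least $h$}\}, \tag{8}$$

with $P_k=0$ if there is no such $h$. For finitely many peaks of distinct heights, $P_k$ is the $k$th largest prominence in the mountaineer's sense. The prominence of a peak is the least descent needed to walk from it to higher ground or to an end of the landscape.

The peaks also indicate what to measure. Fix a smooth real kernel $\ell$, supported in $(-2,-1)$, with integral one and vanishing moments of orders $1,\dots,2N-1$. Averaging against $\omega_j\ell(\omega_jt)$ extrapolates the signal to $t=0$ from a past window of length $1/\omega_j$. For sites $a<b$, consider the filter

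$$\hat p(\omega)=(i\omega)^n\big[\hat\ell(\omega/\omega_a)-\hat\ell(\omega/\omega_b)\big]. \tag{9}$$

It extrapolates the $n$th derivative from a short window and subtracts the same quantity extrapolated from a long one.

For the upper bound we assume that the spectrum levels off at low frequencies:

$$D^{-1}\le \frac{S(\omega)}{S(1/T)}\le D\quad\text{for }0<\omega\le 1/T,\qquad L=\max\{1,\log(T/\tau)\}. \tag{10}$$

**Theorem 2.** *Assume the octave condition (4).*

*(a) For every $k$, $I_k\ge P_k-C$.*

*(b) If (10) holds, then $I_k\le P_k+\log L+C$ for every $k$.*

*(c) If (10) holds, then for every $m$ there is a bank of at most $m$ filters of the form (9) with the following property. When the spaces $V$ in (2) are restricted to the span of the bank, (a) remains true for all $k\le m$ with $P_k>0$. In particular, the noiseless output of the bank carries at least $\sum_{k\le m}P_k-Cm$ nats about the future.*

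The bank has one filter for each of the $m$ most prominent peaks. The order $n$ is that of the landscape on which the peak lies. The two windows are set by the lowest passes separating the peak from its selected neighbors, or from the ends of the landscape. No $m$ linear features can carry more than $\sum_{k\le m}I_k$, so the bank is optimal among them to within $\log L+C$ nats per component.

Prominences can be of order $L$, so the error in (b) is small in comparison. It cannot be removed. If $S\propto1/\omega$ between $1/T$ and $1/\tau$ and is constant at lower frequencies, there are no hills. The walk with $n=0$ nevertheless needs a time of order $L^2$ to cross its flat landscape, and $I_1=\log L+O(1)$.

Theorem 2 combines with the filling rule of [1] to locate the transitions. Component $k$ is introduced when the relevant information reaches

$$\sum_{i<k}(I_i-I_k)=\sum_{i<k}(P_i-P_k)+O\big(k(1+\log L)\big). \tag{11}$$

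## V. The limit of many time scales

Peaks describe the strongly predictive components. A signal spanning many decades can also have of order $L$ weak components, whose combined contribution is just as large. Both kinds can be accounted for exactly as $L\to\infty$.

Set $T=1$ and $\tau=e^{-L}$, and consider integrable spectra $S_L$ with $f_L(u)=\frac12\log S_L(e^u)$ Lipschitz. We assume that, for a fixed $A$,

$$|f_L'|\le A,\qquad\int_{-\infty}^0|f_L'|\,du\le A,\qquad -f_L'(Lv)\to\alpha(v)\ \text{ in }L^1(0,1). \tag{12}$$

Thus the spectrum behaves as $\omega^{-2\alpha(v)}$ near the frequency $e^{Lv}$. The limiting landscapes are

$$g_n(v)=\int_0^v\big(n+\tfrac12-\alpha(v')\big)\,dv',\qquad v\le1,\quad n\in\mathbb Z,$$

with $\alpha=0$ for $v<0$. Let $\bar P_k$ be their prominences, defined as in (8), and let $\bar P=\sum_k\bar P_k$. Finally, put

$$\nu(\gamma)=\frac1{\pi^2}\int_0^1{\rm arcosh}\,\max\Big\{1,\frac{|\sin\pi\alpha(v)|}{\sqrt\gamma}\Big\}\,dv . \tag{13}$$

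**Theorem 3.** *Under (12), $\bar P$ is finite and the following limits hold as $L\to\infty$.*

*(a) For each $k$, $I_k/L\to\bar P_k$.*

*(b) For each $0<\gamma<1$, the dimension of the optimal representation satisfies $m(\gamma)/L\to\nu(\gamma)$, and*

$$\frac{I({\bf z};{\bf y})}{L}\to\bar P+\frac12\int_\gamma^1\frac{\nu(\gamma')\,d\gamma'}{1-\gamma'},\qquad\frac{I({\bf z};{\bf s})}{L}\to\bar P+\frac12\int_\gamma^1\frac{\nu(\gamma')\,d\gamma'}{\gamma'(1-\gamma')}. \tag{14}$$

*(c) If $\alpha\ge0$, then*

$$\bar P=\sum_{n\ge0}\int_0^1\big(\alpha-n-\tfrac12\big)_+dv,\qquad \frac{I({\bf s};{\bf y})}{L}\to\bar P+\frac12\int_0^1{\rm dist}(\alpha,\mathbb Z)^2dv=\frac12\int_0^1\alpha^2dv . \tag{15}$$

The limiting information curve begins with a segment of slope one that ends at $(\bar P,\bar P)$. Along it, the boxes belonging to the peaks are filled. The remaining, curved part depends only on the distance of the local exponent from the nearest integer.

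For constant $\alpha$, the density (13) is of the type found by Widom and extended in [14, 15], and our derivation follows the same trace method. The quadratic total in (15) is what the strong Szegő formula for past–future information suggests [10]. What Theorem 2 adds is the size of each diverging component, together with a proof that components of intermediate size contribute nothing at order $L$.

### Comment on sharp resonances

A narrow resonance makes the constant $D$ in (4) large. If the forecast interval resolves the resonances from each other, each can instead be given its own landscapes.

**Theorem 4.** *Let $\Omega_1,\dots,\Omega_R$ be real frequencies at mutual distances at least $2/\tau$, and let $\delta(\omega)=\min_r|\omega-\Omega_r|$. In place of (4), suppose that $S$ is positive away from these frequencies and that:*

- *$S(\omega)$ and $S(\omega')$ agree within a factor $D$ whenever $|\omega-\omega'|\le\delta(\omega)/2$;*
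- *$S(\Omega_r+w)$ and $S(\Omega_r-w)$ agree within a factor $D$ for $0<w\le1/\tau$.*

*Then (7) holds, with $C$ depending only on $D$ and $R$, for the pooled rates of the walks with weights $\omega_j^{2n+1}S(\Omega_r+\omega_j)$, where $1\le r\le R$ and $-N\le n<N$.*

## VI. Examples of signal prediction

**The harmonic oscillator.** The signal studied in [1] has

$$S\propto[(1-\omega^2)^2+\eta^2\omega^2]^{-1}.$$

For $\eta\ge2$, the octave condition holds with $D=16$. Only the landscapes $n=0$ and $n=1$ can have peaks, near $\omega=1/\eta$ and $\omega=\eta$ respectively. For $\tau<1/\eta$,

$$P_1=\tfrac12\log\frac1{\eta\tau^3}+O(1),\qquad P_2=\tfrac12\log\frac1{\eta\tau}+O(1).$$

This agrees with the asymptotics $\lambda_1^2\approx\eta\tau^3/6$ and $\lambda_2^2\approx2\eta\tau$ of [1]. The ratio $3:1$ is the ratio of the high-frequency slopes of $\omega S$ and $\omega^3S$. Once $\tau\gg1/\eta$, the second peak lies beyond the end of its landscape and disappears from the list.

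For $\eta\le1$ and $1\le\tau\le1/\eta$, Theorem 4 applies at $\Omega=\pm1$ with absolute constants. Each resonance has, up to constant factors, the weights of an Ornstein–Uhlenbeck signal with relaxation rate $\eta$. There are therefore two components of size $\frac12\log(1/\eta\tau)+O(1)$.

**Power-law signals.** For $S=(1+\omega^2)^{-\alpha}$ with $\alpha>1/2$, Theorem 3 gives

$$\lim_{\tau\to0}\frac{I_k}{\log(1/\tau)}=\big(\alpha-k+\tfrac12\big)_+ .$$

For integer $\alpha$, the box sizes are in the ratio $(2\alpha-1):\dots:3:1$, and the limiting curve has no curved part. For the Kolmogorov exponent $2\alpha=5/3$, a single component holds $L/3$ nats to leading order. The weak components together hold $L/72$, and the limiting curve has a kink at which its slope drops from $1$ to $1/4$.

**Overdamped equilibrium signals.** A linear observable of a stable, overdamped linear system obeying detailed balance has a spectrum that is a positive mixture of Lorentzians $(a^2+\omega^2)^{-1}$. Then $D=4$, however many hidden variables the system has. The walks with $n\ne0$ have no slow rates, so Theorem 1 holds with an absolute constant and the single weight $\omega S(\omega)$ (Appendix B4).

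By the fluctuation–dissipation relation, this weight is proportional to the loss spectrum. Under (10), the strongly predictive components therefore correspond to the prominent loss peaks. For these signals, the filters in Theorem 2(c) can be replaced by differences of two exponential moving averages, the kernels produced by push–pull networks [7].

## VII. Discussion

The filling rule of [1] describes how an optimal encoder distributes its capacity among boxes of given sizes. For Gaussian signals obeying (4) and (10), we have shown that the boxes can be read off a log–log plot of the spectrum. A prominent peak gives a component, and its prominence gives the size. The compensating power gives the order of the derivative to be taken, and the adjacent passes give the integration and adaptation times.

The results are most informative when time scales are widely separated. We have not optimized the constants, and Theorem 1 does not resolve individual weak components. Our estimates are also not uniform over arbitrarily sharp resonances that lie much closer together than $1/\tau$. That case suggests replacing the line of octaves by a branching tree. Vector-valued and non-Gaussian signals remain open.

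## Appendix A: Equivalence of prediction and escape

This appendix proves Theorem 1. We construct one linear map from arrays to pairs of past and future kernels, and another in the opposite direction. Complex scalars are allowed, since they do not change the min–max values. In A1–A3 we use only (4) and the integrability of $S$ near zero.

### 1. Piecewise Laurent polynomials

Extend (5) to all $j\in\mathbb Z$, and set $\psi_n(j)=0$ for $j\le0$. Since $|n+\frac12|\le N-\frac12$ and $\sqrt D\le2^{N-1/2}$,

$$2^{-2N|i-j|}\sqrt{W_n(i)/W_n(j)}\le2^{-|i-j|}. \tag{A1}$$

On the band $B_j=\{\omega_{j+1}<|\omega|\le\omega_j\}$, define

$$\Psi(\omega)=\sum_{n=-N}^{N-1}\psi_n(j)(i\omega)^n .$$

On this band $S$ is comparable to $S(\omega_j)$. The $2N$ functions $\xi^n$ are linearly independent on $\frac12<|\xi|\le1$. Rescaling each band to this set gives

$$c\|\psi\|\le\|\Psi\|_S\le C\|\psi\|. \tag{A2}$$

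Equation (A1) also gives $\mathcal E(\psi)\le C\|\psi\|^2$. Hence $\mu_k\le C$, and finitely supported arrays suffice in (6).

### 2. From arrays to kernels

For a finitely supported array $\psi$, define $p$ by

$$\hat p(\omega)=\sum_n\sum_{j\ge0}\Delta\psi_n(j)\,(i\omega)^n\,\hat\ell(\omega/\omega_j). \tag{A3}$$

Define $q$ in the same way, with $\ell(t)$ replaced by $\ell(-t)$.

The terms with $n\ge0$ are derivatives of smooth kernels supported in $t<-\tau$. For $n<0$, note that $\sum_j\Delta\psi_n(j)=0$. The kernel $\sum_j\Delta\psi_n(j)\,\omega_j\ell(\omega_jt)$ therefore has vanishing moments of orders $0,\dots,2N-1$, and its $|n|$-fold primitive is compactly supported in $t<-\tau$. Thus $p$ is a past kernel, and likewise $q$ is a future kernel.

By telescoping, $\Psi$ is given by (A3) with $\hat\ell(\omega/\omega_j)$ replaced by the indicator of $|\omega|\le\omega_{j+1}$. We have $|\hat\ell(\xi)-1|\le C|\xi|^{2N}$ and $|\hat\ell(\xi)|\le C|\xi|^{-2N}$. On $B_i$, the function $\hat\ell(\omega/\omega_j)$ thus differs from that indicator by at most $C2^{-2N|i-j|}$. Using (A1),

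$$\|(\hat p-\Psi)\mathbf 1_{B_i}\|_S\le C\sum_n\sum_j2^{-|i-j|}\sqrt{W_n(j)}\,|\Delta\psi_n(j)|.$$

The same bound holds for $q$. Young's convolution inequality on $\mathbb Z$ gives

$$\|\hat p-\Psi\|_S+\|\hat q-\Psi\|_S\le C\sqrt{\mathcal E(\psi)}. \tag{A4}$$

### 3. From kernels to arrays

Let $p$ and $q$ be smooth and compactly supported in $t<-\tau/4$ and $t>\tau/4$, respectively. Put $d=p-q$. Fix an even smooth function $\phi$, supported in $[-\frac14,\frac14]$, with $\hat\phi(\xi)=1+O(\xi^{2N})$. For $j\in\mathbb Z$, define

$$\psi_n(j)=\frac{i^{1-n}}{2\pi}\int\hat d(w)\,w^{-n-1}\big[\mathbf 1_{n\ge0}-\hat\phi(w/\omega_j)\big]dw . \tag{A5}$$

We will show that this array vanishes for $j\le0$ and satisfies

$$\sqrt{\mathcal E(\psi)}+\|\hat p-\Psi\|_S\le C\|\hat d\|_S. \tag{A6}$$

*Boundary condition.* Up to a constant, the factor multiplying $\hat d$ in (A5) is the transform of a function supported in $|t|\le1/(4\omega_j)$. For $n<0$, that function is a derivative of $\omega_j\phi(\omega_jt)$. For $n\ge0$, it is the $(n+1)$-fold primitive of a Dirac mass minus $\omega_j\phi(\omega_jt)$, whose moments vanish through order $2N-1$. If $j\le0$, then $d$ vanishes on this symmetric interval. Parseval's identity gives $\psi_n(j)=0$.

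*Energy.* On $B_i$,

$$|\hat\phi(w/\omega_j)-\hat\phi(w/\omega_{j+1})|\le C2^{-2N|i-j|}.$$

By Cauchy–Schwarz,

$$\int_{B_i}|\hat d(w)|\,|w|^{-n-1}dw\le C\,\frac{\|\hat d\,\mathbf 1_{B_i}\|_S}{\sqrt{W_n(i)}}.$$

Together with (A1), these give

$$\sqrt{W_n(j)}\,|\Delta\psi_n(j)|\le C\sum_i2^{-|i-j|}\|\hat d\,\mathbf 1_{B_i}\|_S .$$

Young's inequality yields $\mathcal E(\psi)\le C\|\hat d\|_S^2$.

*Reconstruction.* Since $p$ is the restriction of $d$ to $t<0$,

$$\hat p(\omega)=\frac12\hat d(\omega)+\frac i{2\pi}\,{\rm p.v.}\!\int\frac{\hat d(w)}{w-\omega}\,dw.$$

Insert (A5) in the definition of $\Psi$, and sum the geometric series over $n\ge0$ and over $n<0$. For $\omega\in B_j$, the result is

$$\hat p(\omega)-\Psi(\omega)=\frac12\hat d(\omega)+\frac i{2\pi}\,{\rm p.v.}\!\int\frac{K(\omega,w)}{w-\omega}\,\hat d(w)\,dw, \tag{A7}$$

where

$$K(\omega,w)=\Big(\frac\omega w\Big)^N\big[1-\hat\phi(w/\omega_j)\big]+\Big(\frac w\omega\Big)^N\hat\phi(w/\omega_j).$$

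The flatness of $\hat\phi$ at zero and its rapid decay give

$$|K|\le C\min\{|w/\omega|,|\omega/w|\}^N.$$

Moreover $K(\omega,\omega)=1$, and $|\partial_wK|\le C/|\omega|$ for $|w-\omega|\le|\omega|/2$.

Let $M$ be the even function that interpolates the values $\sqrt{S(\omega_j)}$ by power laws. Then $M^2$ is comparable to $S$, and the log–log slope of $M$ is at most $N$ in absolute value. Consequently $M(\omega)K(\omega,w)/M(w)$ is bounded everywhere. It equals $1+O(|w-\omega|/|\omega|)$ when $|w-\omega|\le|\omega|/2$. Hence

$$\frac{M(\omega)}{M(w)}\,\frac{K(\omega,w)}{w-\omega}=\frac1{w-\omega}+O\Big(\frac1{|\omega|+|w|}\Big).$$

The first term is a multiple of the kernel of the Hilbert transform. The second is bounded on $L^2$ by Hilbert's inequality. Applying this operator to $M\hat d$ in (A7) proves (A6). By (A2), the array has finite norm.

### 4. Comparison of the min–max values

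Suppose $\mathcal E(\psi)\le\varepsilon^2\|\psi\|^2$ on a $k$-dimensional space of finitely supported arrays. If $\varepsilon$ is below a threshold depending only on $D$, then (A2) and (A4) give

$$\|\hat p\|_S\ge c\|\psi\|,\qquad\|\hat p-\hat q\|_S\le C\varepsilon\|\psi\|.$$

The kernels $p$ thus form a $k$-dimensional space. The conditional variance of the feature with kernel $p$ is at most $\|\hat p-\hat q\|_S^2$, so $\lambda_k\le C\varepsilon$. For $\varepsilon$ above the threshold, this follows from $\lambda_k\le1$. Hence $\lambda_k^2\le C\mu_k$.

Conversely, let $\varepsilon>\lambda_k$. Features with smooth, compactly supported kernels are dense in the past and in the future. We can therefore find a $k$-dimensional space of such past kernels, and a linear map $p\mapsto q$ to such future kernels, with $\|\hat p-\hat q\|_S\le\varepsilon\|\hat p\|_S$. The map is obtained by approximating the conditional expectations of a basis.

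For small $\varepsilon$, (A2) and (A6) give $\|\psi\|\ge c\|\hat p\|_S$ and $\mathcal E(\psi)\le C\varepsilon^2\|\psi\|^2$. Hence $\mu_k\le C\varepsilon^2$. For larger $\varepsilon$, this follows from $\mu_k\le C$. Letting $\varepsilon\downarrow\lambda_k$ proves Theorem 1. ∎

## Appendix B: Prominences and filters

Here we prove Theorem 2 by estimating the rates $\mu_k$. We drop the order $n$ when working within one landscape.

### 1. Islands and summits

An *island at level $y$* is a bounded component of $\{G>y\}$ that contains no end of the landscape. Its *summit* is the smallest site at which $G$ attains its maximum on the island. For $h>0$, let $\Sigma_h$ be the set of sites $j$, over all landscapes, such that $j$ is the summit of an island at level $G(j)-h$. We use three facts.

1. **The islands of distinct members of $\Sigma_h$ are disjoint.** Suppose those of $j$ and $j'$ meet, with $G(j)\ge G(j')$. The first is then contained in the second, so $G(j)\le G(j')$. The two islands coincide, and $j=j'$.

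2. **Every hill of height at least $h$ contains a member of $\Sigma_h$ in its interior**, namely its smallest highest site. With the first fact, this shows that $|\Sigma_h|$ is the largest number of disjoint hills of height at least $h$.

3. **The set $\Sigma_h$ shrinks as $h$ grows.** A summit remains a summit when the level is raised toward it.

When (10) holds, let $J$ be the least positive integer with $\omega_J\le1/T$. Then $J\le3L$. We replace $S(\omega_j)$ by $S(\omega_J)$ for $j\ge J$. This changes every weight by a bounded factor, and so changes $P_k$ and $\log\mu_k$ by at most $C$. We call the resulting landscapes *flattened*. They are strictly monotone on $[J,\infty)$, so all their summits lie in $[1,J]$ and their prominences are finite.

### 2. Lower bound and construction of the bank

Take $k$ disjoint hills of height at least $h$, contained in $[0,J']$ for some integer $J'$. Mark a highest site in each. In every landscape with a mark, place a *cut* at a lowest site in each of the following intervals: between consecutive marks, between $0$ and the first mark, and between the last mark and $J'$.

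Each marked site $j_i$ then lies between two cuts $a_i<b_i$, both lower than it by at least $h$. For $\psi=\sum_i\theta_i\mathbf 1_{(a_i,b_i]}$, with each indicator placed in its own landscape,

$$\mathcal E(\psi)\le2\sum_i|\theta_i|^2\big[W(a_i)+W(b_i)\big]\le4e^{-2h}\sum_i|\theta_i|^2W(j_i)\le4e^{-2h}\|\psi\|^2. \tag{B1}$$

Thus $\mu_k\le4e^{-2P_k}$, and Theorem 1 gives part (a).

For part (c), use the flattened landscapes. By facts 2 and 3, the summits can be ordered so that the first $k$ belong to $\Sigma_h$ for every $h<P_k$. Mark the first $m$, or all of them if there are fewer. Place cuts as above, with $J'$ large enough to contain all the islands involved. The map (A3) sends each indicator $\mathbf 1_{(a_i,b_i]}$ to a filter of the form (9). These filters form the bank.

Now keep only the first $k$ marks. The cuts for this smaller set can be chosen among the existing cuts, because a minimum over a union of intervals is the minimum over one of them. The corresponding $k$ indicators are therefore sums of the original ones. They satisfy (B1) for every $h<P_k$, and the same holds for the unflattened weights with $4$ replaced by $C$.

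The first argument of Appendix A4 now gives $\lambda_k\le Ce^{-P_k}$ within the span of the bank. The information between the bank and the future is the sum of its canonical informations, which proves (c).

### 3. Upper bound

We prove a stronger form of part (b), which is needed in Appendix C. With $P_k$ the prominences of the flattened landscapes, for every integer $m\ge0$,

$$I_{k+2Nm}\le P_k+\log\Big(1+\frac L{m+1}\Big)+C. \tag{B2}$$

Fix $h>P_k$, so that $|\Sigma_h|\le k-1$. Require $\psi$ to vanish on $\Sigma_h$. In each landscape, require it also to vanish at no more than $m$ further sites, chosen to divide $[0,J]$ into segments of length at most $\Lambda=1+J/(m+1)$. These are at most $k-1+2Nm$ linear conditions.

In one landscape, put

$$\chi(j)=e^{G(j)}\psi(j),\qquad \zeta(j)=e^{G(j)}\Delta\psi(j).$$

For $j\ge J$ we have $\zeta(j)=2^{n+1/2}\chi(j+1)-\chi(j)$. Solve this for $\chi(j)$ if $n<0$, and for $\chi(j+1)$ if $n\ge0$. In either case the other value of $\chi$ appears with a coefficient at most $2^{-1/2}$. Since $\chi\in\ell^2$,

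$$\|\chi\|_{\ell^2[J,\infty)}\le C\|\zeta\|_2+C\,\mathbf 1_{n\ge0}\,|\chi(J)|. \tag{B3}$$

Next take a site $1\le j\le J$, lying in a segment $Q$. Let $U$ be the component of $\{G>G(j)-h\}$ that contains $j$. There are three possibilities:

- $U$ contains $0$.
- $U$ is an island. It then contains a member of $\Sigma_h$, by fact 2.
- $U$ is unbounded. This requires $n<0$.

In each case we can walk from $j$, within $U\cap Q$, to a zero of $\psi$ or, when $n<0$, to the site $J$. Along this path $G>G(j)-h$. Summing the increments of $\psi$ gives

$$|\chi(j)|\le e^h\Big(\sum_{i\in Q}|\zeta(i)|+\mathbf 1_{n<0}\mathbf 1_{J\in Q}\,|\chi(J)|\Big).$$

Square this bound, apply Cauchy–Schwarz and sum over $j$. With (B3), we obtain $\|\chi\|_2\le C\Lambda e^h\|\zeta\|_2$.

Thus $\|\psi\|^2\le C\Lambda^2e^{2h}\mathcal E(\psi)$ on a space of codimension at most $k-1+2Nm$. It follows that $\mu_{k+2Nm}\ge c\Lambda^{-2}e^{-2h}$. Theorem 1 and the limit $h\downarrow P_k$ give (B2). Part (b) is the case $m=0$. ∎

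### 4. Mixtures of Lorentzians

For these spectra, $S$ is nonincreasing and $\omega^2S$ is nondecreasing on $\omega>0$. Hence $W_n(j+1)/W_n(j)\le\frac12$ for $n\ge1$, and this ratio is at least $2$ for $n\le-1$. The argument for (B3) then applies from $j=0$, where $\chi(0)=0$. All rates of the walks with $n\ne0$ are therefore bounded below by an absolute constant.

For $n=0$ we have $\sqrt{W_0(i)/W_0(j)}\le2^{|i-j|/2}$. An exponential average of the past with rate $\omega_j$ has transfer function $e^{-i\omega\tau/2}/(1+i\omega/\omega_j)$. For $j\ge0$, this differs on $B_i$ from the indicator of $|\omega|\le\omega_{j+1}$ by at most $C2^{-|i-j|}$. The proof of (A4) thus works for these averages and their mirror images, with $2^{-|i-j|/2}$ in place of $2^{-|i-j|}$.

## Appendix C: The limiting information curve

This appendix proves Theorem 3. Assumption (12) implies (4) and (10) with $D$ depending only on $A$. Throughout, $P_k$ refers to the flattened landscapes.

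### 1. Strong and intermediate components

In the variable $v=L^{-1}\log\omega$, the functions $(G_n-f_L(0))/L$ converge uniformly to $g_n$ on $(-\infty,1]$. For orders outside $-N\le n<N$, $g_n$ is monotone and has no hills. A uniform perturbation of size $\varepsilon$ changes each prominence by at most $2\varepsilon$. Hence $P_k/L\to\bar P_k$, and Theorem 2 gives part (a).

We next control the sum over $k$. Every island has exactly one summit, so fact 2 of Appendix B1 gives

$$\sum_kP_k=\int_0^\infty|\Sigma_h|\,dh=\int_{\mathbb R}(\text{number of islands at level }y)\,dy. \tag{C1}$$

Each island is bounded by one upward and one downward crossing of its level. For a single landscape, or for its restriction to an interval, the sum of the prominences is therefore at most the smaller of the total rise and the total fall.

Divide $[0,J]$ at integer sites into $m$ nearly equal pieces. In a disjoint family of hills, at most $2Nm$ contain a division point or $J$ in their interior. No hill lies within $[J,\infty)$. Since $\sum_{k>2Nm}P_k=\int_0^\infty(|\Sigma_h|-2Nm)_+\,dh$, applying (C1) to the pieces gives

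$$\limsup_{L\to\infty}\frac1L\sum_{k>2Nm}P_k\le\frac12\sum_{n=-N}^{N-1}\sum_{i=1}^m\Big(\int_{Q_i}|g_n'|-\Big|\int_{Q_i}g_n'\Big|\Big), \tag{C2}$$

where $Q_i=[(i-1)/m,i/m]$. Here we used the $L^1$ convergence in (12), and the fact that sampling cannot increase a rise or a fall. The right side tends to zero as $m\to\infty$, because the piecewise averages of $g_n'$ converge to $g_n'$ in $L^1$. It follows that $\bar P<\infty$ and $L^{-1}\sum_kP_k\to\bar P$.

Taking $m=k$ in (B2) gives, for any integer $k_0$ and any $M>0$,

$$\sum_k(I_k-M)_+\le\sum_{k<(2N+1)k_0}I_k+(2N+1)\sum_{k\ge k_0}\Big[P_k+\big(\log(1+L/k)+C-M\big)_+\Big].$$

For large $M$, the sum of the last terms is at most $CLe^{-M}$, since $\sum_{k\le x}\log(x/k)\le x$. Let $L\to\infty$ and then $k_0\to\infty$, using (C2) and part (a). Part (a) also supplies a lower bound, and we obtain

$$\bar P\le\liminf_{L\to\infty}\frac1L\sum_k(I_k-M)_+\le\limsup_{L\to\infty}\frac1L\sum_k(I_k-M)_+\le\bar P+Ce^{-M}. \tag{C3}$$

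### 2. Weak components

We use three standard results.

- **Hankel representation** [10, 11]. For a bounded function $\Theta$, let $\kappa(t)=\frac1{2\pi}\int\Theta(\omega)e^{i\omega t}d\omega$, in the sense of distributions. Let $\Gamma(\Theta)$ be the operator on $L^2(0,\infty)$ with kernel $\kappa(t+t'+\tau)$. Its norm is at most $\sup|\Theta|$. If $F$ is the outer function in the upper half-plane with $|F|^2=S$, the $\rho_k$ are the singular values of $\Gamma(\bar F/F)$.

- **Gain–phase relation** [19]. With $F$ normalized by $F(-\omega)=\overline{F(\omega)}$, the symbol $\Theta=\bar F/F$ satisfies $\Theta(\pm e^u)=e^{\pm i\theta(u)}$. Here $\theta=\beta*f_L'$ and $\beta(u)=\frac2\pi\log\coth(|u|/2)$. The transform of this kernel is $\hat\beta(\xi)=2\tanh(\pi\xi/2)/\xi$.

- **Mirsky's inequality** [20]. The $\ell^2$ distance between the singular value sequences of two compact operators is at most the Hilbert–Schmidt norm of their difference.

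*A Hilbert–Schmidt estimate.* Write

$$\|g\|_*^2=\int|g(u)|^2\min\{1,e^{L-u}\}\,du.$$

For a bounded symbol of the form $\Theta(\pm e^u)=\Theta_1(u)\pm i\Theta_2(u)$, with $\Theta_1$ and $\Theta_2$ real and locally absolutely continuous, we claim that

$$\|\Gamma(\Theta)\|_{\rm HS}\le C\big(\|\Theta_1'\|_*+\|\Theta_2'\|_*+\|\Theta_2\|_*\big). \tag{C4}$$

For $t\ge\tau$ we have $\int_{|w|<1/\tau}|e^{iwt}-1|^2w^{-2}dw\ge ct$. Plancherel's theorem then gives

$$\|\Gamma(\Theta)\|_{\rm HS}^2=\int_\tau^\infty(t-\tau)|\kappa(t)|^2dt\le C\iint_{|\omega-\omega'|<1/\tau}\frac{|\Theta(\omega)-\Theta(\omega')|^2}{|\omega-\omega'|^2}\,d\omega\,d\omega'.$$

Where both frequencies have modulus at most $3/\tau$, pass to logarithmic variables. The measure $d\omega\,d\omega'/|\omega-\omega'|^2$ becomes $du\,du'/4\sinh^2\frac{u-u'}2$ for equal signs and $du\,du'/4\cosh^2\frac{u-u'}2$ for opposite signs. Differences of $\Theta_1$ or $\Theta_2$ are controlled by the inequality $\|g(\cdot-a)-g\|_2\le a\|g'\|_2$, for $a>0$, on the half-line $u\le L+\log3$. The sum $\Theta_2(u)+\Theta_2(u')$ occurs only for opposite signs and is controlled by $\|\Theta_2\|_*$.

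In the remaining region, both frequencies have the same sign and modulus above $2/\tau$. Its contribution is at most

$$C\tau^{-1}\int_{|\omega|>2/\tau}|d\Theta/d\omega|^2d\omega\le C\big(\|\Theta_1'\|_*^2+\|\Theta_2'\|_*^2\big).$$

This proves (C4).

*Comparison with a model.* Let $\alpha_L(u)=\alpha(u/L)\mathbf 1_{[0,L]}(u)$, $\sigma_L=-\sin\pi\alpha_L$, and $b(u)=1/(\pi\cosh u)$. Define

$$\Theta^0(\pm e^u)=\pm i\,(b*\sigma_L)(u),\qquad\text{equivalently}\qquad\Theta^0(\omega)=\frac{2i}\pi\int_0^\infty\frac{\omega\,\sigma_L(\log w)}{\omega^2+w^2}\,dw.$$

By (12), $f_L'=-\alpha_L+e_1+e_2$, where $\|e_1\|_2=o(\sqrt L)$ and $e_2=f_L'\mathbf 1_{u>L}$.

Convolution with $\beta$, or with its distributional derivative, is bounded on $L^2$. Both kernels are $O(e^{-|u|})$ for $|u|\ge1$. The part of $e_2$ on $[L+i,L+i+1]$ therefore contributes $O(e^{-i/2})$ to $\theta$ and to $\theta'$ in the norm $\|\cdot\|_*$. The total contribution of $e_2$ is $O(1)$, and that of $e_1$ is $o(\sqrt L)$.

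A bounded Fourier multiplier that is continuous at zero acts on $\alpha_L$ or $\sigma_L$ as multiplication by its value at zero, up to an $L^2$ error $o(\sqrt L)$. This follows from Plancherel's theorem, rescaling and dominated convergence. Since $\hat\beta(0)=\pi$ and $\hat b(0)=1$,

$$\|\theta+\pi\alpha_L\|_*+\|\theta'\|_*+\|b*\sigma_L-\sigma_L\|_2+\|(b*\sigma_L)'\|_2=o(\sqrt L).$$

Apply (C4) with $\Theta_1=\cos\theta$ and $\Theta_2=\sin\theta-b*\sigma_L$. The result is

$$\|\Gamma(\bar F/F)-\Gamma(\Theta^0)\|_{\rm HS}^2=o(L). \tag{C5}$$

*Spectrum of the model.* For $t>0$, the model has

$$\kappa(t)=-\frac1\pi\int\sigma_L(\log w)\,e^{-wt}\,dw.$$

Thus $\Gamma(\Theta^0)$ is a self-adjoint trace-class operator, given by an integral of rank-one operators. With cyclic indices,

$${\rm tr}\,\Gamma(\Theta^0)^{2m}=\int\prod_{i=1}^{2m}\frac{\sigma_L(u_i)\exp(-e^{u_i-L})}{2\pi\cosh\frac{u_i-u_{i+1}}2}\,du_i.$$

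Set $u_1=Lv$ and hold the differences $u_i-u_1$ fixed. The transform of $1/(2\pi\cosh\frac u2)$ is $1/\cosh\pi\xi$. Continuity of translations in $L^1$ and dominated convergence give

$$\frac1L{\rm tr}\,\Gamma(\Theta^0)^{2m}\to\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R}\rho(v,\xi)^{2m}\,d\xi\,dv,\qquad\rho(v,\xi)=\frac{|\sin\pi\alpha(v)|}{\cosh\pi\xi}.$$

Let $\rho_k^0$ be the singular values of the model. Both sequences lie in $[0,1]$, so

$$|\rho_k^{2m}-(\rho_k^0)^{2m}|\le m\,|\rho_k-\rho_k^0|\,(\rho_k+\rho_k^0).$$

By (C5), Mirsky's inequality and Cauchy–Schwarz, the sum of these differences is $o(L)$. Hence $L^{-1}\sum_k\rho_k^{2m}$ has the same limit as the normalized trace above.

By polynomial approximation, the measures with masses $\rho_k^2/L$ at the points $\rho_k$ converge weakly on $[0,1]$. The limit has no atoms. Therefore

$$\frac1L\sum_k\Phi(\rho_k)\to\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R}\Phi(\rho(v,\xi))\,d\xi\,dv \tag{C6}$$

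whenever $\Phi(\rho)$ is $\rho^2$ times a bounded, piecewise continuous function. Taking $\Phi=\mathbf 1_{\rho^2>\gamma}$ gives $m(\gamma)/L\to\nu(\gamma)$.

### 3. Assembling the curve

For each $L$, we have shown that $\sum\rho_k^2<\infty$, and Theorem 2 gives $\rho_1<1$. The past and future thus split into independent canonical pairs $(s_k,y_k)$ and independent remainders. The variables $y_1,\dots,y_m$ depend on the past only through $s_1,\dots,s_m$. For any encoder, the finite-dimensional optimum [3] therefore bounds $I({\bf z};y_1,\dots,y_m)-\gamma I({\bf z};{\bf s})$. Letting $m\to\infty$ shows that the encoder in (3) is optimal for the trajectories. Also, $I({\bf s};{\bf y})=\sum_kI_k$.

View the summands in (3), set to zero for $\rho_k^2\le\gamma$, as functions of $\rho_k$. Do the same for $I_k$. After $(I_k-M)_+$ is subtracted, each of these three functions is admissible in (C6). Add (C3) and let $M\to\infty$. This is justified because $-\log(1-\rho(v,\xi)^2)\le-\log\tanh^2\pi\xi$, which is integrable.

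Each of the three sums, divided by $L$, therefore tends to $\bar P$ plus the integral in (C6) of its summand. The summands in (3) equal

$$\frac12\int_\gamma^1\frac{\mathbf 1_{\rho^2>\gamma'}}{1-\gamma'}\,d\gamma'\qquad\text{and}\qquad\frac12\int_\gamma^1\frac{\mathbf 1_{\rho^2>\gamma'}}{\gamma'(1-\gamma')}\,d\gamma'.$$

Exchanging the integrations gives (14).

For part (c), traverse the landscapes in the direction of increasing frequency. When $\alpha\ge0$, those with $n<0$ have total rise $o(L)$ and contribute nothing to $\bar P$. Those with $n\ge0$ start at $-\infty$, so every downward crossing ends an island. By (C1), the sum of their prominences equals their total fall.

Divided by $L$, this fall tends to $\int_0^1(\alpha-n-\frac12)_+\,dv$. The upper bound follows from (12), and the lower bound from the lower semicontinuity of the total fall under uniform convergence. This gives the formula for $\bar P$.

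The weak components are evaluated with the identity

$$-\frac1{4\pi}\int_{\mathbb R}\log\Big(1-\frac{\sin^2\pi a}{\cosh^2\pi\xi}\Big)d\xi=\frac{a^2}2,\qquad0\le a\le\tfrac12 .$$

Both sides vanish at $a=0$. After the substitution $y=\tanh\pi\xi$, the derivative of the left side for $a<\frac12$ is

$$\frac1{2\pi}\int_{-1}^1\frac{\sin\pi a\,\cos\pi a}{\cos^2\pi a+y^2\sin^2\pi a}\,dy=a,$$

which proves the identity. We use it with $a={\rm dist}(\alpha,\mathbb Z)$. Finally, if $m$ is an integer nearest to $\alpha\ge0$, then

$$\sum_{n\ge0}\big(\alpha-n-\tfrac12\big)_++\tfrac12(\alpha-m)^2=m\alpha-\tfrac12m^2+\tfrac12(\alpha-m)^2=\tfrac12\alpha^2.$$

This proves (15). ∎

## Appendix D: Resolved resonances

We prove Theorem 4 by localizing the two maps of Appendix A near each resonance. Set $\tau=1$. Constants may now depend on $R$ as well as $D$.

### 1. Local spectra and cutoffs

For $1\le r\le R$, put

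$$S_r(\omega)=S\big(\Omega_r+\min\{|\omega-\Omega_r|,1\}\big).$$

After a shift by $\Omega_r$, this function is even and satisfies (4). Hence (A2), (A4) and (A6) apply to it.

Let $S_0=S$ where $\delta\ge1$, and let $S_0=S(\Omega_r+1)$ where $|\omega-\Omega_r|<1$. Chaining the hypotheses of the theorem gives, for some constant $B$,

$$S_0(\omega)\le C(1+|\omega-\omega'|)^BS_0(\omega'). \tag{D1}$$

Where $\delta\le1$, the ratio $S/S_0$ lies between $c\,\delta^{2N}$ and $C\delta^{-2N}$.

Let $\kappa_0=1/(32N^2R)$ and $\kappa_{rr'}=\min\{\kappa_0,\ \pi/(2|\Omega_r-\Omega_{r'}|)\}$. Define

$$a_r(\omega)=\hat\phi\big(\kappa_0(\omega-\Omega_r)\big)\prod_{r'\ne r}\frac{\sin\kappa_{rr'}(\omega-\Omega_{r'})}{\sin\kappa_{rr'}(\Omega_r-\Omega_{r'})},$$

$$e_r=1-(1-a_r^{2N})^{2N},\qquad e_0=1-\sum_{r\ge1}e_r .$$

The denominators have modulus at least $\sin2\kappa_0$. For $r\ge1$, $e_r$ is the transform of a smooth kernel supported in $[-\frac18,\frac18]$, and $e_r-1=O(|\omega-\Omega_r|^{2N})$. For every $m$,

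$$|e_r(\omega)|\le C_m(1+|\omega-\Omega_r|)^{-m}\prod_{r'\ne r}\min\{1,|\omega-\Omega_{r'}|\}^{2N}.$$

In particular $|e_0|\le C\min\{1,\delta\}^{2N}$. With (D1), these bounds give

$$|e_r|^2S\le CS_r\quad(r\ge1),\qquad cS\le\sum_{r\ge0}|e_r|^2S_r\le CS. \tag{D2}$$

For the lower bound, note that $|e_r|\ge\frac12$ in a fixed neighborhood of $\Omega_r$. Outside these neighborhoods, $S$ is comparable to $S_0$. There, either $|e_0|\ge\frac12$, or $|e_r|\ge1/(2R)$ for some $r\ge1$. In the second case $|\omega-\Omega_r|\le C$, so $S_r$ is comparable to $S_0$.

### 2. The two maps

Given finitely supported arrays $\psi^r$, construct $\hat p_r$, $\hat q_r$ and $\Psi_r$ as in Appendix A2, with frequencies measured from $\Omega_r$. Then $\hat p=\sum_{r\ge1}e_r\hat p_r$ is the transform of a past kernel, and $\hat q=\sum_{r\ge1}e_r\hat q_r$ is that of a future kernel.

The $\Psi_r$ have disjoint supports, so $\|\sum_r\Psi_r\|_S$ is comparable to $\|\psi\|$. Moreover,

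$$\|(e_r-1)\Psi_r\|_S^2\le C\sum_{n,j}2^{-4Nj}W^r_n(j)|\psi^r_n(j)|^2\le C\mathcal E(\psi^r),$$

where $W_n^r$ are the weights at $\Omega_r$. The last step follows by writing $\psi^r_n(j)=\sum_{0\le i<j}\Delta\psi^r_n(i)$ and using (A1) and Young's inequality. Together with (A4) and (D2), this shows that $\hat p$ and $\hat q$ are both within $C\sqrt{\mathcal E(\psi)}$ of $\sum_r\Psi_r$.

Conversely, let $p$ and $q$ be past and future kernels, with $d=p-q$. For every $r\ge0$, the kernels of $e_r\hat p$ and $e_r\hat q$ are supported in $t<-\frac14$ and $t>\frac14$. For $r\ge1$, apply Appendix A3 to this pair with the weight $S_r$. By (A2), (A6) and (D2), the resulting arrays satisfy

$$\mathcal E(\psi^r)\le C\|\hat d\|_S^2,\qquad\|e_r\hat p\|_{S_r}\le C\big(\|\psi^r\|+\|\hat d\|_S\big).$$

For $r=0$, the kernel of $e_0\hat p$ equals the kernel of $e_0\hat d$ times the smooth step $\int_t^\infty\phi$. In frequency, this multiplication is a convolution operator that is bounded on $L^2$ and whose kernel decays faster than any power. Splitting the frequency axis into unit intervals and using (D1) shows that it is bounded on $L^2(S_0\,d\omega)$. Hence

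$$\|e_0\hat p\|_{S_0}\le C\|e_0\hat d\|_{S_0}\le C\|\hat d\|_S.$$

By (D2), we obtain $\|\hat p\|_S\le C(\|\psi\|+\|\hat d\|_S)$ and $\mathcal E(\psi)\le C\|\hat d\|_S^2$. Both maps are linear, so the argument of Appendix A4 proves Theorem 4. ∎
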